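# The Critical Edge Strength of ψ-Learning When One Sample Is Used for Both Screening and Testing

Claude

*Autonomous unpublished manuscript*

The ψ-learning method tests each edge of a Gaussian graphical model by a partial correlation whose conditioning set comes from correlation screening. Both steps use the same observations. In this article, we ask what the resulting statistic estimates, and how strong the edges must be for the graph to be recovered. For well-conditioned models with $\log p\sim n^\delta$, we show that data reuse has two effects. Spurious members of a conditioning set $S$ shrink the statistic by a factor of order $(1+|S|\log p/n)^{-1/2}$, and borderline members bias it. We derive matching upper and lower bounds on the edge strength needed for recovery. With neighborhoods of size $n/\log n$, edges of strength $n^{-\kappa}$ are recovered when $2\kappa<\delta<1/2-\kappa$, and the method can fail on either side of this interval. No tuning, even by an oracle, improves on the strength $n^{-1/4}+\sqrt{\log p/n}$, whereas sample splitting attains $\sqrt{\log p/n}$.

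KEY WORDS: Correlation screening; Gaussian graphical model; Partial correlation coefficient; Sample splitting; Selection bias.

## 1. INTRODUCTION

A Gaussian graphical model joins two of $p$ jointly normal variables by an edge when their partial correlation, given all the others, is nonzero. To learn the graph from $n<p$ observations, Liang, Song, and Qiu (2015) introduced ψ-learning. Each variable first receives a neighborhood, made up of the variables whose absolute sample correlation with it exceeds a threshold $\gamma$. At most $k$ of them are kept, with $k$ of order $n/\log n$ as in Fan and Lv (2008). A pair is then tested by its sample partial correlation $\hat\psi_{ij}$ given the smaller of its two neighborhoods. The test treats this set as fixed, although it was chosen from the same observations. We determine what this costs.

Earlier work on inference after screening falls into three groups.

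The first group imposes conditions under which the selected set is nonrandom with high probability. Liang, Song, and Qiu (2015) assumed that every nonzero correlation is detectable. As they noted, this confines their theory to graphs with small connected components. Zhao, Witten, and Shojaie (2021) justified naive tests after the Lasso by showing that the selected set is essentially nonrandom.

The second group changes the procedure, either by splitting the sample (Wasserman and Roeder 2009) or by conditioning on the selection (Lee and Taylor 2014). Fan, Guo, and Hao (2012) motivated splitting by showing that spurious variables absorb part of the noise in a regression. They bounded the absorbed fraction by $O_P(k\log p/n)$. Their observation underlies the shrinkage found below.

The third group protects against every possible selection (Berk et al. 2013). For random designs, Kuchibhotla et al. (2018) obtained errors of order $\sqrt{k\log(ep/k)/n}$ uniformly over sets of size $k$. Bachoc, Blanchard, and Neuvial (2018) showed that this order is attained on well-conditioned fixed designs when the set is chosen adversarially. The upper bounds are vacuous for $k\asymp n/\log n$ and superpolynomial $p$, and the lower bounds do not apply to correlation screening.

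In this article, we analyze the unmodified statistic, allowing a random selected set and $k\log p\gg n$. Assuming only that the covariance matrix is well conditioned, we prove that
$$
\hat\psi_{ij}=w_{ij}\Big\{\psi_{ij}+O\big(\sqrt{d/n}\big)\Big\}+O\big(\sqrt{\log p/n}\big),\qquad w_{ij}\asymp\Big(1+\frac{|S_{ij}|\log p}{n}\Big)^{-1/2},
$$
simultaneously for all pairs. Here $\psi_{ij}$ is the population partial correlation given the selected set $S_{ij}$. The number $d$ counts, for a given variable, the true correlations that are at least of the order of the screening level. This expansion leads to the critical edge strength
$$
\theta_*(\gamma,k)=\frac1{\sqrt m}+\sqrt{\frac mn}+\frac{\sqrt s\,\log p}{n},\qquad m=\min\Big\{k,\ \gamma^{-2},\ \frac{n}{2\log p}\Big\},\tag{1}
$$
where $s$ is the typical neighborhood size under complete independence. The three terms account for missed neighbors, selection bias, and shrinkage.

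We show that (1) is necessary for every tuning, including data-dependent ones. It is also sufficient, apart from small caps $k$ and a window of thresholds of vanishing relative width. As a consequence, optimally tuned ψ-learning needs of order $\theta^{-2}\log p+\theta^{-4}$ observations to recover edges of strength $\theta$. Sample splitting removes the second term.

Section 2 describes the algorithm. Section 3 proves the expansion and the sufficiency of (1), and Section 4 proves necessity. Section 5 compares several screening rules, and Section 6 concludes.

## 2. THE ψ-LEARNING ALGORITHM

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows. An unknown mean only replaces $n$ by $n-1$. All statistics below are scale invariant, so we take $\Sigma=(r_{ij})$ to be a correlation matrix.

Write $X_v$ for a column, $x_v=X_v/\|X_v\|$, and $\hat r_{uv}=\langle x_u,x_v\rangle$. Let $\rho_{ij|S}$ and $\hat\rho_{ij|S}$ be the population and sample partial correlations given $S$. Let $\rho_{ij}$ be the population value given all other variables.

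**Algorithm 1.** (ψ-learning with threshold $\gamma\in[0,1)$ and cap $k$)

(a) Let $N_i=\{v\ne i:|\hat r_{iv}|>\gamma\}$, cut down if necessary to the $k$ members with the largest $|\hat r_{iv}|$.

(b) For $i<j$, let $S_{ij}$ be the smaller of $N_i\setminus\{j\}$ and $N_j\setminus\{i\}$, taking the former in case of a tie. Put $\hat\psi_{ij}=\hat\rho_{ij|S_{ij}}$.

(c) Report the pairs whose score $\sqrt{n-|S_{ij}|-3}\,\operatorname{artanh}|\hat\psi_{ij}|$ exceeds a cutoff.

Liang, Song, and Qiu (2015) chose $\gamma$ and the cutoff by multiple testing. We allow any cap $1\le k\le k_n=\lfloor n/(\xi\log n)\rfloor$, with $\xi>0$ fixed. Since $k_n=o(n)$, a pair whose $|\hat\psi|$ is at least twice that of another has the higher score when $n$ is large.

The following elementary fact lets us dispense with faithfulness conditions. See also Drton and Perlman (2007, Lemma 6).

**Lemma 1.** If $S\cup\{j\}$ contains all neighbors of $i$ in the graph, then $|\rho_{ij|S}|\ge|\rho_{ij}|$, and $\rho_{ij|S}=0$ whenever $\rho_{ij}=0$.

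*Proof.* For every such $S$, regressing variable $i$ on $S\cup\{j\}$ gives the same coefficient $\beta$ for $j$ and the same residual variance $\sigma^2$. Hence $\rho_{ij|S}^2/(1-\rho_{ij|S}^2)$ equals $\beta^2/\sigma^2$ times the variance of variable $j$ given $S$. That variance does not increase as $S$ grows. □

## 3. THE ψ-PARTIAL CORRELATION UNDER DATA REUSE

We first describe the screened sets, then expand $\hat\psi_{ij}$, and finally deduce consistency.

### 3.1 Assumptions and the Screened Sets

We use the following assumptions.

(A₁) $p=\lceil\exp(n^\delta)\rceil$ for a constant $0<\delta<1$.

(A₂) The eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$ for a constant $\lambda>1$.

(A₃) Every edge has $|r_{ij}|\ge\theta$ and $|\rho_{ij}|\ge\theta$.

Assumptions (A₁) and (A₂) are in force throughout, and $\mathcal G(\theta)$ is the class of models that also satisfy (A₃). As in Luo, Song, and Witten (2014), nothing is required of the correlations between nonadjacent variables. Connected graphs are therefore allowed.

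Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\delta,\lambda,\xi)$. "With high probability" means with probability tending to one, uniformly in $\Sigma$. We use standard bounds for Gaussian vectors and matrices freely (Vershynin 2018).

Put $\ell=\log p$, $\gamma_*=\sqrt{2\ell/n}$, and $\bar\gamma=\max(\gamma,\gamma_*)$. Let $\pi(t)=P(|\hat r_{12}|>t)$ for two independent variables. In (1), we have $m=\min(k,\bar\gamma^{-2})$, and we define $s=\min\{k,p\pi(\gamma)\}$.

Under independence, $\hat r_{12}$ has density proportional to $(1-r^2)^{(n-3)/2}$. Its logarithmic derivative gives
$$
(n-3)t\le-\pi'(t)/\pi(t)\le3n,\qquad 0<t\le1/2.\tag{2}
$$
It follows that $\log\pi(t)\sim-nt^2/2$ for $t\asymp\gamma_*$. Using $\log(1-u)\le-u-u^2/2$, we also obtain
$$
p\pi(\gamma_*)\le\exp(-\ell^2/n).\tag{3}
$$
Define $\gamma_0$ by $p\pi(\gamma_0)=n^8$. Then $\gamma_0<\gamma_*$ and $\gamma_0/\gamma_*\to1$.

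Let $D_i(t)=\{v\ne i:|r_{iv}|\ge t\}$. Since $\sum_vr_{iv}^2\le\lambda$, we have $|D_i(t)|\le\lambda/t^2$. The genuine and spurious correlates of $i$ are
$$
D_i=D_i(\gamma_*/2),\qquad E_i=\{v\notin D_i\cup\{i\}:|\hat r_{iv}|\ge\gamma_0\}.
$$
Set $\eta=1/(42\lambda)$, $\varepsilon=p^{-\eta}$, and $\Delta=\sqrt\varepsilon$. Both $\varepsilon$ and $\Delta$ decay faster than any power of $n$. Call $u$ and $v$ *close* if $|r_{uv}|>\varepsilon$. Let $E_i^0$ consist of the members of $E_i$ that are close to no other member of $E_i\cup D_i\cup\{i\}$.

Lemma 2, proved in the Appendix, shows that all but boundedly many spurious correlates behave like independent noise.

**Lemma 2.** With high probability, the following hold for all $i$ and $j$.

(a) $\|X_i\|=(1+o(1))\sqrt n$ and $|\hat r_{ij}-r_{ij}|\le4.5\gamma_*$. Any $k_n+2$ columns of $X$ have least singular value at least $\varepsilon^{1/10}$.

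(b) At least $n$ variables $v\neq i$ have $|\hat r_{iv}|\ge\gamma_0+2\Delta$.

(c) $|E_i\setminus E_i^0|\le C$, and at most $C$ members of $E_i$ are close to $j$.

(d) For each multiple $t\ge\gamma_0+\Delta$ of $\Delta$, at most $C$ members of $E_i$ have $|\hat r_{iv}|\in[t-\Delta,t+\Delta]$. At most $Cn/\ell$ members have $|\hat r_{iv}|>\gamma_*$.

(e) Every $F\subseteq E_i^0$ with $|F|\le k_n$ satisfies $\operatorname{dist}(x_i,\operatorname{span}X_F)\asymp w(|F|)$, where
$$
w(h)=(1+h\ell/n)^{-1/2}.
$$

### 3.2 An Expansion of the Statistic

A *leading set* for $(i,j)$ consists of the $h$ variables outside $\{i,j\}$ with the largest $|\hat r_{iv}|$, for some $0\le h\le k_n$. The set $N_i\setminus\{j\}$ is always a leading set.

Let $P_S$ project onto the orthogonal complement of $\operatorname{span}X_S$. Put $\omega=\|P_Sx_i\|$ and $z=P_Sx_i/\omega$. Write $X_j=\beta_SX_i+X_S\varphi_S+e_S$, using the population regression coefficients for the set $S$. Then
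$$
\hat\rho_{ij|S}=\frac{\beta_S\,\omega\|X_i\|+\langle z,e_S\rangle}{\|P_SX_j\|}.\tag{4}
$$
We also need a least-squares identity. If $y$ is a unit vector and $B=y\zeta^T+W$, where $W^Ty=0$ and $W$ has full column rank, then
$$
\operatorname{dist}(y,\operatorname{span}B)^{-2}=1+\zeta^T(W^TW)^{-1}\zeta.\tag{5}
$$

Lemma 3 isolates the part of (4) that selection can affect. Both our upper and lower bounds rest on it.

**Lemma 3.** For each $(i,j)$, let $\mathcal U_{ij}$ be a family of subsets of $D_i$ determined by $X_i$ and $X^Tx_i$. Suppose $|\mathcal U_{ij}|\le\exp(H_{ij})$ for a nonrandom $H_{ij}\le n$. With high probability, for all $(i,j)$ and all leading sets $S$,
$$
\omega\asymp w(|S|),\qquad\|P_SX_j\|\asymp\sqrt n,\tag{6}
$$
and, whenever $S\cap D_i\in\mathcal U_{ij}$,
$$
|\langle z,e_S\rangle-\omega\langle x_i,e_S\rangle|\le C\big(\omega\sqrt{H_{ij}}+\sqrt\ell\big).\tag{7}
$$

*Proof.* Write $x=x_i$ and $H=H_{ij}$.

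*Step 1: Localization.* Let $t$ be the largest multiple of $\Delta$ not exceeding $\min_{v\in S}|\hat r_{iv}|$. If $S$ is empty, take the first multiple above 2. By Lemma 2(b), $t\ge\gamma_0+\Delta$.

Let $K$ consist of the members of $E_i$ that lie outside $E_i^0$, are close to $j$, or have $|\hat r_{iv}|\in[t-\Delta,t+\Delta]$. By Lemma 2(c) and (d), $|K|\le C$. Put
$$
\Lambda=D_i\cup K\cup\{i,j\},\qquad U=S\cap\Lambda,\qquad F=S\setminus\Lambda.
$$
Then $|\Lambda|\le Cn/\ell$ and $F\subseteq E_i^0$, and no member of $F$ is close to a member of $\Lambda$.

For each $v$ close to no member of $\Lambda$, define $\tilde X_v=X_v-X_\Lambda\Sigma_{\Lambda\Lambda}^{-1}\Sigma_{\Lambda v}$. We have $\|\tilde X_v-X_v\|\le n^2\varepsilon$, so the sample correlation with $X_i$ changes by less than $\Delta$. No such $v$ has $|\hat r_{iv}|$ within $\Delta$ of $t$. Therefore
$$
F=\{v:|\langle x,\tilde X_v\rangle|>t\|\tilde X_v\|\}.\tag{8}
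$$

By the singular value bound in Lemma 2(a), replacing $X_F$ by $\tilde X_F$ changes $\omega$, $z$, and $P_SX_j$ by at most $n^C\varepsilon^{4/5}\le\Delta$. We also have $\|e_S-e_U\|\le\Delta$. Indeed, the covariance of $e_U$ with a regressor is zero on $U\cup\{i\}$ and $O(\sqrt n\,\varepsilon)$ on $F$, so the two coefficient vectors differ by $O(n\varepsilon)$. From now on we use $\tilde X_F$ and $e_U$.

The quadruple $(i,j,\Lambda,t)$ has at most $p^C$ possible values. Fix one, define $F$ by (8), and consider the event $|F|\le k_n$. Now $\tilde X$ is independent of $X_\Lambda$. Each probabilistic estimate below fails with probability at most $p^{-A}$, where $A$ can be made arbitrarily large by adjusting constants. The estimates therefore hold for all quadruples at once, including the realized one.

*Step 2: The residual direction.* Put $\omega_F=\|P_Fx\|$ and $y=P_Fx/\omega_F$. For the realized quadruple, Lemma 2(e) and $|U|\le Cn/\ell$ give
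$$
\omega_F\asymp w(|F|)\asymp w(|S|)\ge c\,\ell^{-1/2}.\tag{9}
$$

Write $X_{\Lambda\setminus\{i\}}=X_i\sigma^T+G$, where $\sigma=(r_{iv})$ and $\|\sigma\|^2\le\lambda$. The matrix $G$ is independent of $(X_i,\tilde X)$. Its rows are Gaussian, with covariance eigenvalues in $[1/\lambda,\lambda]$. We have $P_FX_{\Lambda\setminus\{i\}}=y\zeta^T+W$, where
$$
\zeta=\omega_F\|X_i\|\sigma+G^Ty,\qquad W=(P_F-yy^T)G.
$$
Conditioning on $(X_i,\tilde X)$ gives $\|G\|\le C\sqrt n$, $s_{\min}(W)\ge c\sqrt n$, and $\|G^Ty\|^2\le C(|\Lambda|+\ell)$.

Let $R$ be the length of the projection of $y$ on the span of $P_FX_{\Lambda\setminus\{i\}}$. By (5) and (9),
$$
\frac{R^2}{1-R^2}\le C\Big(\omega_F^2+\frac{|\Lambda|+\ell}n\Big)\le C\Big(\omega_F^2+\frac\ell n\Big).
$$
The vector $z$ is the normalized residual of $y$ on $P_FX_U$. Hence $\omega_F\sqrt{1-R^2}\le\omega\le\omega_F$, and
$$
\|z-y\|\le\sqrt2\,R\le C\big(\omega+\sqrt{\ell/n}\big).\tag{10}
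$$
Since also $s_{\min}(W)\le\|P_SX_j\|\le\|X_j\|$, this proves (6).

*Step 3: The noise term.* Let $e_U^\perp=e_U-\langle x,e_U\rangle x$. Because $\langle z,x\rangle=\omega$,
$$
\langle z,e_U\rangle-\omega\langle x,e_U\rangle=\langle y,e_U^\perp\rangle+\langle z-y,e_U^\perp\rangle.
$$

For the first term, condition on $X_\Lambda$. The set $U$ is an initial segment of $\Lambda\setminus\{i,j\}$ ordered by $|\hat r_{iv}|$, so it has at most $n$ possible values. For each of them, $\|e_U\|\le\sqrt\lambda\|G\|\le C\sqrt n$. The law of $\tilde X$ is invariant under orthogonal maps that fix $x$. Such a map preserves the set (8) and rotates $y$. The component of $y$ orthogonal to $x$ therefore has a uniform direction, and $|\langle y,e_U^\perp\rangle|\le C\sqrt\ell$.

For the second term, condition on $X_i$ and $X^Tx$. The requirement $S\cap D_i\in\mathcal U_{ij}$ leaves at most $2^{|K|}\exp(H)$ values of $U$. For each of them, $e_U^\perp$ is a centered spherical Gaussian vector in $x^\perp$, with coordinate variance at most one. It is independent of $(X_U,\tilde X)$, which determine $z-y$. A union bound gives
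$$
|\langle z-y,e_U^\perp\rangle|\le C\|z-y\|\sqrt{H+\ell}.
$$
Together with (10) and $H\le n$, this proves (7). □

The expansion stated in the Introduction now follows.

**Theorem 1.** Assume (A₁) and (A₂). Let $\gamma$ be nonrandom, and put $d_i=|D_i(\bar\gamma/10)|\le100\lambda/\bar\gamma^2$. With high probability, the following holds for all $i\ne j$ and $0\le k\le k_n$. With $S=N_i\setminus\{j\}$, there is a number $w_{ij}\asymp w(|S|)$ such that
$$
\big|\hat\rho_{ij|S}-w_{ij}\,\rho_{ij|S}\big|\le C\Big(w_{ij}\sqrt{d_i/n}+\sqrt{\ell/n}\Big).
$$

*Proof.* We have $S\cap D_i\subseteq D_i(\bar\gamma/10)$. This is immediate if $\bar\gamma\le5\gamma_*$, and it follows from Lemma 2(a) otherwise. Apply Lemma 3 to the family of all subsets of $D_i\cap D_i(\bar\gamma/10)$, with $H_{ij}=d_i$.

The set $U$ in Step 1 ranges over at most $2^{d_i}p^C$ nonrandom sets. For each of them, $\langle x_i,e_U\rangle$ is centered normal with variance at most one. Thus $|\langle x_i,e_S\rangle|\le C\sqrt{d_i+\ell}$.

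By (A₂), $\beta_S$ equals $\rho_{ij|S}$ times a factor in $[\lambda^{-1/2},\lambda^{1/2}]$. Substituting these facts into (4) completes the proof. □

### 3.3 Consistency of the Algorithm

Theorem 2 shows that edges of strength (1) suffice.

**Theorem 2.** Let $\gamma$ and $k$ be nonrandom, with $\bar\gamma^{-2}\le k\le k_n$ and $\gamma\notin(\gamma_0,\gamma_*)$. If $\theta\ge C\theta_*(\gamma,k)$ for a large enough $C$, then Algorithm 1 with a suitable nonrandom cutoff recovers the graph with high probability, uniformly over $\mathcal G(\theta)$.

*Proof.* By Lemma 2(a), every neighbor $v$ of $i$ has $|\hat r_{iv}|\ge\theta-4.5\gamma_*>\gamma$. Every variable ranked at least as high lies in $D_i(\theta/2)$, which has at most $4\lambda/\theta^2\le k$ members. Hence $N_i$ contains all neighbors of $i$, and Lemma 1 applies.

Put $w_*=w(s)$. If $\gamma\le\gamma_0$, then $|N_i|=k=s$ by Lemma 2(b). If $\gamma\ge\gamma_*$, then $s\le1$ by (3), and $|N_i|\le Cn/\ell$ by Lemma 2(d). In both cases $w_{ij}\asymp w_*$ for all pairs. Moreover,
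$$
\sqrt{\ell/n}\asymp w_*\big(\gamma_*+\sqrt s\,\ell/n\big)\le w_*\theta_*.\tag{11}
$$

Since $d_i\le Cm$, Theorem 1 gives $|\hat\psi_{ij}|\le C'w_*\theta_*$ for nonedges. For edges it gives $|\hat\psi_{ij}|\ge cw_*\theta-C'w_*\theta_*$, which exceeds $2C'w_*\theta_*$ when $C$ is large. □

## 4. A LEAST FAVORABLE MODEL

We now construct a single model that defeats every tuning for which $\theta$ is below a constant multiple of (1).

### 4.1 The Construction

Fix $0<\alpha\le1/4$ with $(1+\alpha)^2/(1-\alpha)^2\le\lambda$, and put $L=\lceil2/\delta\rceil$. Let $n^{-1/2}\le\theta\le\alpha/4$. The model $\Sigma_\theta$ consists of isolated variables and the following independent components.

*A weak edge.* Two variables have correlation $\theta$.

*A bipartite component.* Two nonadjacent hubs are each joined to $M_0=\lfloor\alpha^2/(8\theta^2)\rfloor$ middle vertices. Before standardization, the concentration matrix is $I-2\theta B$, where $B$ is the adjacency matrix. Since $\|2\theta B\|\le\alpha$, (A₂) holds. The Neumann series has nonnegative terms and gives variances at most 2, so (A₃) holds too.

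*Double trees.* These are included only if $\theta\le\ell^{-1/2}$. There is one for each integer $b$ and each multiple $a$ of $1/n$ such that
$$
a\ge n^{-1/2},\qquad n^{1/3}\le M:=b^L\le\alpha^{2L}/a^2.\tag{12}
$$
Put $r=a^{1/L}$, so that $r\sqrt b\le\alpha$. Take two independent complete $b$-ary trees of depth $L$, with standard normal roots $i$ and $j$. Each child equals $r$ times its parent plus independent $N(0,1-r^2)$ noise. Replace each pair $(Y_q,Y_q')$ of corresponding leaves by
$$
V_q=\tfrac45Y_q+\tfrac35Y_q',\qquad V_q'=-\tfrac35Y_q+\tfrac45Y_q',\qquad q=1,\dots,M.
$$

The operator taking parents to children has norm $\sqrt b$. The covariance eigenvalues of a tree thus lie between $(1-r^2)/(1+\alpha)^2$ and $(1-\alpha)^{-2}$, and the rotation preserves them.

The concentration block of $(Y_q,Y_q')$ is scalar. Hence $V_q$ and $V_q'$ are nonadjacent, and each is adjacent to both parents. On every edge, the correlation and partial correlation have absolute value at least $3r/(5\lambda)\ge cn^{-\delta/4}\ge\theta$. The roots are independent and nonadjacent, and the construction is symmetric in them up to signs.

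Thus $\Sigma_\theta\in\mathcal G(\theta)$. Call its $O(n^3)$ nonisolated variables *active*. With high probability, the following hold.

(R₁) For active $u,v$, both $|\|X_u\|-\sqrt n|$ and $|\langle x_u,X_v-r_{uv}X_u\rangle|$ are at most $\log n$. In particular, $\hat r_{uv}=r_{uv}+o(\gamma_*)$.

(R₂) For active $u$ and every $t$ with $p\pi(t)\ge\log^2n$, the number of isolated $v$ with $|\hat r_{uv}|>t$ is within a factor 2 of $p\pi(t)$.

For (R₂), apply Chernoff's bound along a geometric grid of values of $p\pi(t)$.

By (R₁) and Lemma 2(b), the active members of $N_u$ lie in $D_u$ when $u$ is active. Together with (R₂), this gives
$$
w(|N_u|)\asymp w_*=w(s)\quad\text{for all active }u\text{ and all }(\gamma,k).\tag{13}
$$

### 4.2 Large Scores on Nonedges

Lemma 4 shows that the noise level does not shrink along with the signal.

**Lemma 4.** With high probability, for every $(\gamma,k)$, two isolated variables $u,v$ have $|\hat\psi_{uv}|\ge\gamma_*/4$.

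*Proof.* Take disjoint sets $J_1,J_2$ of isolated variables, of sizes $\lceil p^{1/4}\rceil$ and $\lceil p^{1/8}\rceil$, with $J_1$ having the smaller indices. Put $J=J_1\cup J_2$. Since $|J|^2\pi(\gamma_0)\to0$, Lemma 2(b) shows that $N_u\cap J=\emptyset$ for all $u\in J$ with high probability.

For $u\in J$, let $t_{u,h}$ be the $h$th largest $|\hat r_{uv}|$ over $v\notin J$. Let $z_{u,h}$ be the normalized residual of $x_u$ on the corresponding $h$ variables. Two further events hold with high probability.

First, $t_{v,h}\ge\min_{u\in J_1}t_{u,h}$ for all $v\in J_2$ and $1\le h\le k_n$. By exchangeability, this fails with probability at most $k_n|J_2|/|J_1|$.

Second, for every $u\in J_1$ and $0\le h\le k_n$, some $v\in J_2$ has $|\langle z_{u,h},x_v\rangle|>\gamma_*/4$. For each $(u,h)$, this fails with probability at most $\exp\{-|J_2|\pi(\gamma_*/4)\}=\exp(-p^{1/16+o(1)})$.

Given $(\gamma,k)$, choose $u\in J_1$ minimizing $h=|N_u|$. The first event gives $|N_v|\ge h$, and hence $S_{uv}=N_u$, for all $v\in J_2$. The second gives a $v$ with $|\hat\psi_{uv}|\ge|\langle z_{u,h},x_v\rangle|>\gamma_*/4$. □

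Lemma 5 exhibits the selection bias. The leaves $V_q$ sit at the screening boundary of $i$, so those with a positive sampling error are retained. The root $j$ then adds these errors up. The use of one variable that is weakly correlated with many others comes from Berk et al. (2013) and Bachoc, Blanchard, and Neuvial (2018). The double tree keeps all edges strong and makes screening itself choose the unfavorable set.

**Lemma 5.** Suppose $\theta\le\ell^{-1/2}$. With high probability, for every $(\gamma,k)$ with $m\ge\sqrt n$, the roots of some double tree satisfy
$$
\rho_{ij|S_{ij}}=0,\qquad|\hat\psi_{ij}|\ge cw_*\sqrt{m/n}-C\sqrt{\ell/n}.
$$

*Proof.* We treat $S=N_i\setminus\{j\}$. By symmetry, the same double tree also works for $N_j\setminus\{i\}$.

*Step 1: The sampling errors.* Let $Z_q$ be $V_q$ minus $4r/5$ times its parent in the tree of $i$. The $Z_q$ are independent of all nonleaf vertices of that tree. Their covariance matrix is
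$$
\Omega=\tfrac{16}{25}(1-r^2)I+\tfrac9{25}\operatorname{Cov}(Y').
$$
The absolute row sums of $\Omega-I$ are at most $r^2+\sum_{h\ge1}(br^2)^h\le1/4$.

Identify variables with their data columns, and put $g_q=\langle x_i,Z_q\rangle$. Then $g\sim N(0,\Omega)$, and $g$ is a function of $X^Tx_i$. Since $r\le n^{-1/(6L)}$, (R₁) gives
$$
\sqrt n\,\big(\hat r_{i,V_q}-4a/5\big)=g_q+O(r\log n)+O(\log^2n/\sqrt n)=g_q+o(1).\tag{14}
$$

An average of a 1-Lipschitz function of the $g_q$ deviates from its mean by more than $u$ with probability at most $2\exp(-2Mu^2/5)$. As $M\ge n^{1/3}$, the empirical distribution of the $g_q$ converges in probability to $N(0,1)$, uniformly over all double trees.

*Step 2: The choice of tree.* We claim that there is a nonrandom $\nu=\nu_n\to0$ with the following property. For each $(\gamma,k)$, some double tree has $M\asymp m$ and $a\asymp m^{-1/2}$, and its members in $N_i$ are exactly the nonleaf descendants of $i$ and the leaves $\{V_q:q\in Q\}$, where
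$$
\{q:g_q>\nu\}\subseteq Q\subseteq\{q:g_q\ge-\nu\}.\tag{15}
$$

Suppose first that $k\le\alpha^{2L}/(400\bar\gamma^2)$, so that $m=k$. Take $b=\lceil(2k)^{1/L}\rceil$ and the largest $a$ allowed by (12). Then $M\sim2k$ and $a\ge10\bar\gamma$. By (R₁) and Lemma 2(a), the $o(k)$ nonleaf descendants of $i$ rank first and the $V_q$ rank next. All of them exceed $\gamma$. Thus $Q$ indexes the $(1/2+o(1))M$ leaves with the largest $\hat r_{i,V_q}$, and (15) follows from Step 1.

Otherwise $m\asymp\bar\gamma^{-2}$. Define $t_k$ by $p\pi(t_k)=k$, and put $t=\max(\gamma,t_k)\sim\bar\gamma$. Take $a$ with $|4a/5-t|\le1/n$, and take $b=\lfloor(\alpha^{2L}m/2)^{1/L}\rfloor$. Then (12) holds, and the double tree has at most $4M\le k/2$ vertices.

Put $u=1/(\sqrt n\log n)$, so that $nt_ku\to\infty$. By (2) and (R₂), at most $k/4$ isolated variables exceed $t_k+u$, and more than $k$ exceed $t_k-u$. A vertex of the double tree is therefore selected if its absolute sample correlation with $i$ is above $t+u$, and rejected if it is below $t-u$.

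The nonleaf descendants of $i$ have correlation at least $a/r\ge4a$ with $i$. The $V_q'$ have absolute correlation $3a/5$, and the nonleaf vertices of the other tree have correlation zero. The claim now follows from (R₁) and (14).

*Step 3: The bias.* All other members of $S$ are isolated. Consequently $\beta_S=0$, and
$$
e_S=X_j-\sum_{q\in Q}\varphi_qZ_q,\qquad\varphi=\tfrac{3a}5\,\Omega_{QQ}^{-1}\mathbf 1.
$$
The row sum bound gives $2a/5\le\varphi_q\le4a/5$. A standard normal variable exceeds 1 with probability greater than $0.15$. Hence (15) and (R₁) give
$$
-\langle x_i,e_S\rangle\ge\tfrac{2a}5\,\#\{q:g_q\ge1\}-aM\nu-\log n\ge aM/20\ge c\sqrt m.
$$

Only $o(M)$ indices have $|g_q|\le\nu$. Thus (15) confines $S\cap D_i$ to a family of $\exp\{o(M)\}$ sets determined by $X^Tx_i$. Use this family in Lemma 3, replacing it by the empty family on the negligible event that it is larger. We obtain
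$$
|\langle z,e_S\rangle|\ge(c-o(1))\,\omega\sqrt m-C\sqrt\ell.
$$
Equations (4), (6), and (13) complete the proof. □

### 4.3 Failure of Every Tuning

Theorem 3 is the converse of Theorem 2. It holds for all tunings simultaneously, so it covers data-dependent and oracle choices.

**Theorem 3.** There is a constant $c_0>0$ with the following property. For every sequence $\theta\in(0,c_0]$, there are models in $\mathcal G(\theta)$ under which, with probability tending to one, Algorithm 1 fails to recover the graph for every cutoff and every $(\gamma,k)$ with $\theta\le c_0\theta_*(\gamma,k)$.

*Proof.* The classes $\mathcal G(\theta)$ are nested, and $\theta_*\ge\gamma_*\gg n^{-1/2}$. We may therefore assume $\theta\ge n^{-1/2}$ and use $\Sigma_\theta$.

Consider the weak edge $\{i,j\}$, with either endpoint as $i$. The set $N_i\setminus\{j\}$ is one of $k_n+1$ sets determined by $X_i$ and the isolated columns. These columns and $X_i$ are independent of $e_S=X_j-\theta X_i$. Hence $|\langle z,e_S\rangle|\le\log n$ for all these sets with high probability. By (4), (6), (11), and (13),
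$$
|\hat\psi_{ij}|\le Cw_*\theta+o(w_*\theta_*).\tag{16}
$$
It suffices to find a nonedge with $|\hat\psi|\ge cw_*\theta_*$, where $c$ does not depend on $c_0$. Denote the three terms of (1) by $\theta_1,\theta_2,\theta_3$, and let $A\ge3$ be a large constant.

*Case 1: $\theta_*\le A(\gamma_*+\theta_3)$.* Lemma 4 and (11) supply the nonedge.

In the remaining cases, $\theta_*\le3\max(\theta_1,\theta_2)$, and (11) gives
$$
\sqrt{\ell/n}\le Cw_*\theta_*/A.\tag{17}
$$

*Case 2: $\theta_2>\theta_1$.* Then $m>\sqrt n$ and $\theta\le3c_0\theta_2\le\ell^{-1/2}$. Lemma 5 and (17) supply the nonedge when $A$ is large.

*Case 3: $\theta_1\ge\theta_2$.* Then $\theta\le3c_0/\sqrt m$ and $\theta_*\le3$. For small $c_0$, each hub of the bipartite component selects at most $M_0/2$ middle vertices. If $m=k$, this holds because $k\le9c_0^2/\theta^2$. If $m=\bar\gamma^{-2}$, the correlation between a hub and a middle vertex is at most $\sqrt{\lambda/M_0}\le C\theta\le\bar\gamma/3$, so none is selected.

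Let $M_1\ge M_0/2$ middle vertices remain unconditioned. The conditional concentration matrix of the hubs is then $I-4\theta^2M_1\mathbf 1\mathbf 1^T$, so their partial correlation is at least $4\theta^2M_1\ge\alpha^2/8$.

Every possible $N_i$ arises from $\gamma=0$ and some cap, so Theorem 1 with $\gamma=0$ applies. Here $d_i=o(n)$. By (13) and (17), the hubs have $|\hat\psi|\ge cw_*-Cw_*/A\ge c'w_*\theta_*$.

Fix $A$, and then take $c_0$ small. By (16), in each case a nonedge has a higher score than the weak edge. No cutoff then recovers the graph. □

## 5. COMPARISON OF SCREENING RULES

As a benchmark, suppose that step (a) uses one half of the sample and step (b) uses the other. Let $\theta\ge C\gamma_*$, $\gamma\le\theta/2$, and $k=k_n$. As in the proof of Theorem 2, all neighbors are retained. Given the first half, each $\hat\psi_{ij}$ is distributed as an ordinary sample correlation based on at least $n/3$ observations. All errors are then $O(\gamma_*)$, and Lemma 1 gives recovery. Fano's inequality, applied to models with a single edge, shows that no method improves on this order.

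Table 1 sets this benchmark against Theorems 2 and 3. For the third row, note that $\theta_*\ge\max(2n^{-1/4},\gamma_*)$ for every tuning. This order is attained at $\gamma=\max(n^{-1/4},\gamma_*)$ and $k=k_n$.

**Table 1.** Order of the edge strength needed for recovery over $\mathcal G(\theta)$

| Screening rule | Critical strength | Recovery of $\theta=n^{-\kappa}$ |
|---|---|---|
| Cap only: $\gamma=0$, $k=k_n$ | $(\log p)^{-1/2}+\log p/\sqrt{n\log n}$ | $2\kappa<\delta<1/2-\kappa$ |
| Significance threshold: $\gamma_*\le\gamma=O(\gamma_*)$, $k=k_n$ | $(\log p)^{-1/2}+\sqrt{\log p/n}$ | $2\kappa<\delta<1-2\kappa$ |
| Best $(\gamma,k)$ | $n^{-1/4}+\sqrt{\log p/n}$ | $\kappa<1/4$ and $\delta<1-2\kappa$ |
| Sample splitting | $\sqrt{\log p/n}$ | $\delta<1-2\kappa$ |

NOTE: Uniform recovery fails if any inequality in the last column is strictly reversed.

The first two rules can fail because the dimension is too small. A smaller $p$ lowers the screening level, which admits more borderline variables and increases the bias. By Theorem 3, the barrier $(\log p)^{-1/2}$ applies, with $k=k_n$, to any multiple test whose threshold is no larger than Bonferroni's.

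Under the cap-only rule, Theorem 1 shows that all $\hat\psi_{ij}$ tend to zero in every well-conditioned model. When $\delta>1/2$, the rule can fail even for edges of constant strength. Liang, Song, and Qiu (2015) reported from experience that adding a significance threshold can greatly improve on the cap alone. The first two rows of Table 1 quantify such a gap.

The bias is negligible when correlations decay quickly. If the concentration matrix has fixed bandwidth, as in an autoregression, the correlations decay geometrically (Demko, Moss, and Smith 1984). Then $d_i=O(\log n)$. The proof of Theorem 2 shows that a significance threshold recovers these connected graphs for $\theta\ge C\sqrt{\log p/n}$, without splitting.

## 6. CONCLUSION

We have identified what the ψ-partial correlation estimates when its conditioning set comes from the same sample. Spurious members of the set shrink the signal but leave the noise level unchanged. Borderline members can create false edges even when the set is a valid separator. Together with missed neighbors, these effects give the critical strength (1). For $\delta<1/2$, splitting the sample improves the worst-case critical strength by a power of $n$ over every tuning.

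Our results are asymptotic, and the constants are not sharp. The matching upper bound excludes caps below $\bar\gamma^{-2}$ and thresholds in $(\gamma_0,\gamma_*)$, although neither exclusion affects Table 1. The proofs use $\log p\gg\log n$, so polynomial dimension remains open.

## APPENDIX: PROOF OF LEMMA 2

For fixed $i$, put $g_v=\langle x_i,X_v-r_{iv}X_i\rangle$. Given $X_i$, the vector $g$ is centered Gaussian with covariance at most $\Sigma$, and
$$
\hat r_{iv}=(r_{iv}\|X_i\|+g_v)/\|X_v\|.\tag{A.1}
$$

### A.1 Parts (a) and (b)

With high probability, $|g_v|\le\sqrt{5\ell}$ and $|\|X_v\|-\sqrt n|\le\sqrt{3\ell}+1$ for all $i,v$. Since $2\sqrt3+\sqrt5<4.5\sqrt2$, (A.1) gives the first two claims of (a).

Given any $k_n+1$ other columns, a column is Gaussian with covariance at least $I/\lambda$. Its distance from their span is below $\varepsilon^{1/20}$ with probability at most $(C\varepsilon^{1/20})^{n/2}$. As $k_n=o(n)$, this survives a union bound over $p^{k_n+2}$ choices. The least singular value is at least the least such distance divided by $\sqrt n$. This proves (a).

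For (b), we use the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the form due to Spielman and Srivastava (2012, Theorem 2). For a positive definite $q\times q$ matrix $\Gamma$ and $0<u<1$, it provides a set $J$ with
$$
|J|\ge\lfloor u^2\operatorname{tr}\Gamma/\|\Gamma\|\rfloor,\qquad\lambda_{\min}(\Gamma_{JJ})\ge(1-u)^2\operatorname{tr}\Gamma/q.
$$
At least $p/2$ variables are not close to $i$. Apply the theorem, with $u=n^{-3}$, to their covariance matrix given variable $i$. We obtain $|J|\ge cp/n^6$ and $\Gamma_{JJ}\succeq(1-3n^{-3})I$.

We may therefore write $X_v=(1-3n^{-3})^{1/2}Z_v+Z_v'$ for $v\in J$. Here the $Z_v$ are independent standard Gaussian vectors, independent of $X_i$, and $Z_v'\sim N(0,3n^{-3}I)$. Except with probability $p\exp(-cn)$, replacing $X_v$ by $Z_v$ changes each $\hat r_{iv}$ by $O(n^{-3/2})$.

The number of $Z_v$ whose absolute sample correlation with $X_i$ exceeds $\gamma_0+1/n$ is binomial. By (2), its mean is at least $cn^2$. Chernoff's bound and a union bound over $i$ prove (b).

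### A.2 Part (c)

Put $q=\lceil29\lambda\rceil$. By (a) and (A.1), every $v\in E_i$ has $g_v^2\ge\ell/3$. For $q$ given variables, this has probability at most $P(\lambda\chi_q^2\ge q\ell/3)\le p^{-q/(7\lambda)}$.

For each $(i,u)$, at most $n\lambda/\varepsilon^2\le p^{3\eta}$ variables are close to a member of $D_i\cup\{i,u\}$. Since $p^{2+3\eta q-q/(7\lambda)}\to0$, with high probability fewer than $q$ of them lie in $E_i$, for all $(i,u)$. This proves the second claim. It also bounds the degrees of the closeness graph on $E_i$.

If $|E_i\setminus E_i^0|$ exceeds a large constant, that graph must therefore contain an induced matching of $q$ pairs, none of whose vertices is close to $i$. Each of these $2q$ vertices has $g_v^2\ge(2-o(1))\ell$.

By (A₂), $|r_{uv}|\le1-1/\lambda$ for $u\ne v$. The covariance matrix of these $g_v$ thus has norm at most $2-1/\lambda+o(1)$. A given matching consequently has probability at most
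$$
p^{-2q/(2-1/\lambda)+o(1)}\le p^{-q\{1+1/(2\lambda)\}+o(1)}.
$$
There are at most $p^{1+q(1+2\eta)+o(1)}$ choices of $i$ and the matching. The product tends to zero, which proves (c).

### A.3 Parts (d) and (e)

Let $F$ be a fixed set with $|F|\le n$, such that no two members of $F\cup\{i\}$ are close. Their covariance matrix is within $n\varepsilon$ of the identity. Where all columns have norm at most $2\sqrt n$, the log density ratio of $X_{F\cup\{i\}}$ relative to independent columns is $O(n^3\varepsilon)$. On the event in (a), we may thus compute probabilities under independence, at the cost of a factor 2. Every subset of $E_i^0$ of size at most $n$ is of this kind.

By (2), the probability that $h$ members of $E_i^0$ fall in a given window in (d) is at most $2(6n^9\Delta)^h$. With $h=\lceil8/\eta\rceil$, this can be summed over all $i$ and all windows. By (3), the probability that $h=\lceil2n/\ell\rceil$ members exceed $\gamma_*$ is at most $2\exp(-h\ell^2/n)\le2p^{-2}$. Together with (c), this proves (d).

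For (e), let $y_v$ be the normalized component of $X_v$ orthogonal to $x_i$. Under independence, the $y_v$ are independent, uniform on the unit sphere of $x_i^\perp$, and independent of the $\hat r_{iv}$.

For every $A$ there is a $C$ such that an $(n-1)\times h$ standard Gaussian matrix $W$, with $h\le n/4$, has all singular values in $[\sqrt n/C,C\sqrt n]$ except with probability $\exp(-An)$. The lower bound follows from a net argument and the estimate $P(\|Wy\|\le t\sqrt n)\le(Ct)^{n-1}$ for unit $y$. Normalizing the columns shows that $Y_F=(y_v)_{v\in F}$ has singular values in $[C^{-2},C^2]$, with the same exceptional probability.

The probability that this fails for some $F\subseteq E_i^0$ with $|F|\le k_n$ is therefore at most
$$
2\sum_{h\le k_n}\{p\pi(\gamma_0)\}^h\exp(-An)\le4\exp(8n/\xi-An).
$$
With $A=8/\xi+1$, this can be summed over $i$.

Finally, apply (5) with $y=x_i$, $W=Y_F$, and $\zeta_v=\hat r_{iv}/(1-\hat r_{iv}^2)^{1/2}$. On $E_i$ we have $\gamma_0\le|\hat r_{iv}|\le5\gamma_*$, so $\|\zeta\|^2\asymp|F|\ell/n$. This proves (e). □
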